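# Optimal Exploration for Model-Based RL in Nonparametric Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a nonlinear system is known up to finitely many parameters, the best way to explore it for a control task is understood: collect data that shrinks the estimation error in the metric given by the model-task Hessian (Wagenmaker, Shi and Jamieson, 2023). We ask what happens when the unknown part of the dynamics is a function of $d$ state coordinates, known only to be $s$-Hölder. This covers control-affine systems with unknown drift and gain, whose identification suffers the curse of dimensionality.

We show that a finite-dimensional controller can still be learned from $T$ episodes with excess cost of order $1/T$, for every $s>0$ and every $d$. Unless $d/2s\in\{2,3,\dots\}$, we also determine the exact instance-optimal constant, against all adaptive algorithms. It is the value of a design problem built from $K=\max\{1,\lfloor d/2s\rfloor\}$ model-task Hessians, one for each Hermite degree of the noise up to $K$. The parametric design criterion is therefore correct when $s>d/4$. When $s<d/4$, following it can force a polynomially slower rate on every estimator. With finitely many inputs, the constant climbs in steps from the model-based to the model-free efficiency bound as $s$ decreases.

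## 1 Introduction

A model-based learner explores an unknown system, fits a model, and plans in that model. Wagenmaker et al. (2023) determined how it should explore when the dynamics are $A_\star\phi(x,u)$, with known features $\phi$ and an unknown matrix $A_\star$. Up to constant and logarithmic factors, the optimal excess cost is $\frac{\sigma^2}{T}\min_\Lambda \operatorname{tr}(\mathcal H\Lambda^{-1})$. Here $\mathcal H$ is the *model-task Hessian*, and $\Lambda$ ranges over the achievable feature covariances.

One motivation for that model is that enough features approximate any smooth dynamics. But the guarantee takes effect only once $T$ exceeds a polynomial in the number of features, and by then the whole system has been identified. For an unknown function of many variables this regime may never be reached. Two questions remain.

***Can a controller be learned at the parametric rate when the system cannot?*** An $s$-Hölder function of $d$ variables is estimated with squared error of order $T^{-2s/(2s+d)}$ (Stone, 1982). A controller with few parameters depends only on averages of the dynamics. These averages are nonlinear, however, so model errors need not cancel.

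***Is the model-task Hessian still the right guide to exploration?*** The Hessian comes from linearizing the map from models to controllers. When the model error decays slowly, the terms that it discards can dominate.

We answer both questions for systems of the form

$$x_{h+1}=f_0(x_h,u_h)+A_\star(z_h)\,\phi(x_h,u_h)+w_h,\qquad w_h\sim\mathcal N(0,\sigma^2I).\tag{1.1}$$

The maps $f_0$ and $\phi$ are known, $z_h$ consists of the first $d$ coordinates of $x_h$, and $A_\star$ is an unknown matrix-valued $s$-Hölder *function* on a cube. The case $d=0$ is the parametric model above, and we take $d\ge1$. If $z=x$ and $\phi=(1,u)$, we obtain control-affine systems. If $z=x$ and $\phi$ is the indicator vector of one of finitely many inputs, we obtain arbitrary Hölder dynamics on the cube. Our contributions are as follows.

1. We give an algorithm with expected excess cost $(\Phi_K^\star+o(1))/T$ for every $s$ and $d$, where
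$$\Phi_K^\star=\inf_{\pi}\ \frac12\sum_{k=1}^{K}\frac{\sigma^{2k}}{k!}\int\operatorname{tr}\big(\mathcal H_k(z)\Lambda_k^\pi(z)^{-1}\big)\,dz,\qquad K=\max\Big\{1,\Big\lfloor\frac d{2s}\Big\rfloor\Big\}.$$
Here $\Lambda_k^\pi$ is the covariance density of $\phi^{\otimes k}$ under the exploration policy $\pi$, and $\mathcal H_k$ is a model-task Hessian of order $k$ (Theorem 1).

2. We prove that no adaptive algorithm has a smaller local minimax constant, unless $d/2s\in\{2,3,\dots\}$ (Theorem 2). At those ratios we show only that the constant lies between $\Phi^\star_{K-1}$ and $\Phi^\star_K$.

3. We show that the terms with $k\ge2$ cannot be dropped from the design. Optimizing the first term alone can bring back the curse of dimensionality (Proposition 2). With finitely many inputs, the omitted terms $k>K$ measure exactly what a model gains over the model-free bound (Corollary 1).

The value of $K$ has a simple explanation. Process noise prevents the learner from returning often to any region of diameter much smaller than $T^{-1/d}$. At that scale $A_\star$ may oscillate with amplitude $T^{-s/d}$, and the oscillation looks like extra noise of unknown law. Its $k$th moment has size $T^{-ks/d}$. This exceeds the statistical error $T^{-1/2}$ exactly when $k<d/2s$, and the learner must explore so as to measure each such moment.

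### 1.1 Motivating Example

Consider a single transition with $x_1\sim\mathcal N(0,I_d)$, $u\in[-1,1]$ and $\sigma=1$:

$$x_2=a_0(x_1)+a_1(x_1)\,u+w,\qquad \text{cost}=\tfrac12(u-\tfrac12)^2+\cos [x_2]_1+\sin [x_2]_1.$$

The drift $a_0$ and the gain $a_1$ are unknown on $[0,1]^d$ and vanish elsewhere. In the true system both are zero. The controllers are the constant inputs $u=\theta$. For a distribution $\nu$ of exploratory inputs, let

$$\omega_k(\nu)=\sup\Big\{p'(\tfrac12)^2\ :\ p\text{ a polynomial},\ \deg p\le k,\ \int p^2\,d\nu\le1\Big\}.$$

This is the variance for estimating the slope at $1/2$ in polynomial regression of degree $k$. In this example,

$$\Phi^\star_K=\frac{\mathbb P(x_1\in[0,1]^d)}{2e}\ \inf_\nu\sum_{k=1}^K\frac{\omega_k(\nu)}{k!}.\tag{1.2}$$

Since $\omega_k\ge1$, the constant increases strictly with $K$.

The parametric criterion keeps only $\omega_1(\nu)=1/\operatorname{Var}_\nu(u)$. It recommends playing $u=\pm1$, which is natural for dynamics that are affine in $u$. But this design has $\omega_2=\infty$, as the polynomial $1-u^2$ shows. We prove that for $s<d/4$, every learner that plays only $\pm1$ has local minimax excess cost at least of order $T^{-8s/(d+4s)}$. For Lipschitz dynamics in twelve dimensions this is $T^{-1/2}$, while our algorithm achieves order $1/T$.

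## 2 Related Work

**Task-driven exploration.** Wagenmaker et al. (2021) introduced the model-task Hessian for linear systems. Wagenmaker et al. (2023), the closest work to ours, extended it to known nonlinear features, with a lower bound for non-adaptive exploration. Lee et al. (2024) allow nonlinear dependence on a finite-dimensional parameter. We follow these works in computing a design from a coarse model. All of them need the full parameter to be estimated accurately.

**Nonparametric control.** Kakade et al. (2020) and Sukhija et al. (2023) treat dynamics in a reproducing kernel Hilbert space, with bounds that depend on the information gain. Hu and Simchi-Levi (2026) study minimax regret for Sobolev kernels, where the exponents depend on the dimension. These results do not address instance-optimal constants.

**Efficiency in reinforcement learning.** Tu and Recht (2019) separate model-based from model-free methods on the linear quadratic regulator. Kallus and Uehara (2020a) derive the efficiency bound for off-policy gradients under a fixed behavior policy. For deterministic controllers, Kallus and Uehara (2020b) obtain slower, nonparametric rates. Hahn et al. (2011) optimize an efficiency bound over designs in the estimation of treatment effects.

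**Estimation of nonlinear functionals.** Our proofs borrow several ideas from statistics.

- The threshold $d/4$ is classical for quadratic functionals (Bickel and Ritov, 1988). Proposition 2 adapts a construction of Robins et al. (2009).
- Robins and Ritov (1997) showed that known randomization permits root-$n$ estimation without smoothness.
- Wang et al. (2008) used the fact that a rough regression function can imitate noise.
- Hermite estimators and priors with prescribed moments appear in Lepski et al. (1999) and Cai and Low (2011).
- Newey and Robins (2018) combine undersmoothing with cross-fitting.
- The use of imaginary noise to cancel Gaussian noise appears in Stefanski (1989).

To our knowledge, the sequence of jumps in the optimal constant is new, as is the design problem that describes it.

## 3 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the entrywise pairing, without complex conjugation. The Hölder norm $\|A\|_{C^s}$ is the sum of the sup norms of the derivatives of order at most $\lceil s\rceil-1$ and the $(s+1-\lceil s\rceil)$-Hölder seminorms of the top derivatives. We set $\mathcal B_r=\{A:\|A-A_\star\|_{C^s}\le r\}$. The density of $\mathcal N(0,\sigma^2I)$ is $\gamma$.

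Constants $C,c>0$ may depend on the problem and on $A_\star$, but not on $T$ or on the nearby system $A$. The symbol $\lesssim$ hides such constants and powers of $\log T$. In proofs, $T$ is sufficiently large.

**Setting.** Write $x=(z,y)\in\mathbb R^d\times\mathbb R^{d_x-d}$, where $y$ is absent if $d=d_x$. Inputs lie in $\mathcal U\subset\mathbb R^{d_u}$, and $\phi$ takes values in $\mathbb R^{d_\phi}$. A system is a function $A:\mathcal Z\to\mathbb R^{d_x\times d_\phi}$ on a cube, extended by zero. After rescaling, $\mathcal Z=[0,1]^d$. Put $f_A(x,u)=f_0(x,u)+A(z)\phi(x,u)$. We assume that $\|A_\star\|_{C^s}<\infty$, and that $s$ and $\sigma$ are known.

An episode starts from $x_1\sim\mathcal N(\bar x,\sigma^2I)$, with $\bar x$ known, and has $H$ transitions. The controllers are Markov policies $\pi^\theta_h(du\mid x)$, indexed by $\theta$ in a closed ball $\Theta\subset\mathbb R^{d_\theta}$. Their cost and excess cost are

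$$\mathcal J(\theta;A)=\mathbb E_{A,\pi^\theta}\Big[\sum_{h=1}^H\mathrm{cost}_h(x_h,u_h)+\mathrm{cost}_{H+1}(x_{H+1})\Big],\qquad\mathcal R(\theta;A)=\mathcal J(\theta;A)-\min_\Theta\mathcal J(\cdot\,;A).$$

The learner runs $T$ episodes and then returns $\hat\theta\in\Theta$. Before each episode it chooses a policy from a known class $\Pi_{\exp}$, using all earlier data. These policies may be randomized and may depend on the history. Since the learner can randomize its choice, we take $\Pi_{\exp}$ to be closed under finite mixtures.

**System notation.** The closed-loop kernel is

$$P_h^\theta(x,x')=\int\gamma(x'-f_A(x,u))\,\pi_h^\theta(du\mid x).$$

It acts on functions by $(aP)(x')=\int a(x)P(x,x')\,dx$. Under $\pi^\theta$, let $\rho_h^\theta$ be the density of $x_h$, let $c_h^\theta(x)$ be the expected stage cost, and let $V_h^\theta$ be the cost-to-go. Put $g_h^\theta(m)=\mathbb E\,V^\theta_{h+1}(m+w)$.

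Let $\phi_k=\phi^{\otimes k}$, and let $\mathcal S_k$ be the span of its values over $z\in\mathcal Z$ and all $y,u$. Let $\mathcal W_k$ be the space of linear maps from $\mathcal S_k$ to symmetric $k$-tensors on $\mathbb R^{d_x}$. For a matrix $\Delta$, the Kronecker power $\Delta^{\otimes k}$ restricts to an element of $\mathcal W_k$, because $\Delta^{\otimes k}\phi_k=(\Delta\phi)^{\otimes k}$. The *covariance density* $\Lambda_k^{A,\pi}(z)$ is the operator on $\mathcal S_k$ defined by

$$\int_E\Lambda_k^{A,\pi}(z)\,dz=\mathbb E_{A,\pi}\sum_{h=1}^H\mathbf 1\{z_h\in E\}\,\phi_k(x_h,u_h)\phi_k(x_h,u_h)^\top,\qquad E\subseteq\mathcal Z.$$

### 3.1 Regularity Assumptions

**Assumption 1 (Bounded and Smooth in the Input).** The functions $f_0$, $\phi$ and $\mathrm{cost}_h$ are bounded and measurable. On an open neighborhood of $\mathcal U$ they have $u$-derivatives of every order, each bounded uniformly in $(x,u)$.

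No continuity in $x$ is required.

**Assumption 2 (Smooth Controllers).** For each $j$ there is a constant $L_j$ with the following property. For all $x$, $h$ and smooth $\psi$, the function $\theta\mapsto\int\psi(u)\,\pi^\theta_h(du\mid x)$ has $C^j$ norm at most $L_j\|\psi\|_{C^j}$.

This holds for deterministic controllers with bounded $\theta$-derivatives. It also holds for softmax policies whose logits have bounded $\theta$-derivatives.

**Assumption 3 (Nondegenerate Optimum).** The function $\mathcal J(\cdot\,;A_\star)$ has a unique minimizer $\theta_\star$. It lies in the interior of $\Theta$, and the Hessian there is positive definite.

**Assumption 4 (Excitation to Order $K$).** We have $\mathcal S_1=\mathbb R^{d_\phi}$. There are a known $\pi_0\in\Pi_{\exp}$ and $\lambda>0$ such that, for all $k\le K$ and $z\in\mathcal Z$,
$$\mathbb E_{\pi_0}\big[\phi_k(x_1,u_1)\phi_k(x_1,u_1)^\top\mid z_1=z\big]\succeq\lambda I\quad\text{on }\mathcal S_k.$$

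In the control-affine and finite-input cases, $\phi$ is a continuous function of $u$ alone. Random inputs with full support then give this lower bound for every $K$.

## 4 Optimal Exploration in Nonparametric Systems

We first describe how a local change in the dynamics moves the optimal controller. For a matrix $M$, define

$$F_A^\theta(z,M)=\sum_{h=1}^H\iint\rho_h^\theta(x)\,g_h^\theta\big(f_0(x,u)+M\phi(x,u)\big)\,\pi_h^\theta(du\mid x)\,dy,$$

where $\rho$ and $g$ are computed on the system $A$. The $k$th Taylor term of $\Delta\mapsto F^\theta_A(z,A(z)+\Delta)$ is $\frac1{k!}\langle\Gamma_k^\theta(z),\Delta^{\otimes k}\rangle$, where

$$\Gamma_k^\theta(z)=\sum_{h=1}^H\iint\rho_h^\theta(x)\,\nabla^kg_h^\theta(f_A(x,u))\,\phi_k(x,u)^\top\,\pi_h^\theta(du\mid x)\,dy\ \in\mathcal W_k.$$

Let $\theta_A$ minimize $\mathcal J(\cdot\,;A)$, and let $Q_A$ be the Hessian at $\theta_A$. The *model-task Hessian of order $k$* is

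$$\mathcal H_k^A(z)=\sum_{i,j}(Q_A^{-1})_{ij}\,\big(\partial_{\theta_i}\Gamma_k^\theta(z)\big)^\top\big(\partial_{\theta_j}\Gamma_k^\theta(z)\big)\Big|_{\theta=\theta_A}.$$

**Proposition 1.** *Under Assumptions 1–3 there is $r_0>0$ such that the following hold for all measurable $A,A'$ within sup distance $2r_0$ of $A_\star$. Write $\varepsilon=\|A'-A\|_{L^1}$.*

*(a) For every $j$, $\|\mathcal J(\cdot\,;A)\|_{C^j}\le C_j$ and $\|\mathcal J(\cdot\,;A')-\mathcal J(\cdot\,;A)\|_{C^j}\le C_j\varepsilon$. The minimizer $\theta_A$ is unique and interior, and $Q_A\succeq cI$.*

*(b) We have $|\theta_{A'}-\theta_A|\le C\varepsilon$, and*
$$\theta_{A'}-\theta_A=-Q_A^{-1}\,\nabla_\theta\int_{\mathcal Z}\big[F_A^\theta(z,A'(z))-F^\theta_A(z,A(z))\big]dz\,\Big|_{\theta=\theta_A}+O(\varepsilon^2).$$

*(c) Each derivative of $F_A^\theta(z,M)$ in $(\theta,M)$ is uniformly bounded for bounded $M$. The quantities $Q_A$, $\nabla_\theta\Gamma_k^{\theta}(z)|_{\theta_A}$, $\mathcal H^A_k(z)$ and $\Lambda_k^{A,\pi}(z)$ are bounded and Lipschitz in $A$ for the sup norm, uniformly in $z$ and $\pi$.*

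Part (b) keeps the full nonlinear dependence on $A'(z)$. Its error is small when $A'$ differs from $A$ on a small set.

Our design objective and its optimal value are

$$\Phi_K(A,\pi)=\frac12\sum_{k=1}^K\frac{\sigma^{2k}}{k!}\int_{\mathcal Z}\operatorname{tr}\big(\mathcal H^A_k(z)\,\Lambda_k^{A,\pi}(z)^{-1}\big)dz,\qquad\Phi_K^\star(A)=\inf_{\pi\in\Pi_{\exp}}\Phi_K(A,\pi).$$

For singular $\Lambda$, the trace is understood as the limit with $\Lambda+\varepsilon I$ as $\varepsilon\downarrow0$. Apart from the factor $\frac12$, the term $k=1$ is the objective of Wagenmaker et al. (2023), with a separate parameter matrix for each $z$.

### 4.1 Algorithm and Upper Bound

The algorithm uses two routines, both defined in Section 5. PILOT returns a least-squares estimate of the system. DEBIAS returns nearly unbiased estimates $\tilde P^\theta_h$ of all the closed-loop kernels.

> **Algorithm 1.** Set $\eta=1/\log T$, $n_0=\lceil\eta T\rceil$, $n=\lfloor(T-(2H+1)n_0)/H\rfloor$ and $r_T=e^{-\sqrt{\log T}}$.
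>
> 1. Run PILOT to obtain $A_0$. Let $\theta_0$ minimize $\mathcal J(\cdot\,;A_0)$.
> 2. Choose $\pi_1$ with $\Phi_K(A_0,\pi_1)\le\Phi_K^\star(A_0)+\eta$, or take $\pi_1=\pi_0$ if this objective is undefined. Set $\pi_{\exp}=(1-\eta)\pi_1+\eta\pi_0$.
> 3. Run DEBIAS$(\pi_{\exp})$ independently $H$ times. Denote the outputs of run $j$ by $\tilde P_h^{\theta,j}$, with $j$ read modulo $H$.
> 4. Return a minimizer $\hat\theta$, over $\{\theta\in\Theta:|\theta-\theta_0|\le r_T\}$, of
> $$\tilde{\mathcal J}(\theta)=\operatorname{Re}\frac1H\sum_{j=1}^H\sum_{h=1}^{H+1}\int\big(\rho_1\tilde P_1^{\theta,j+1}\tilde P_2^{\theta,j+2}\cdots\tilde P_{h-1}^{\theta,j+h-1}\big)(x)\,c_h^\theta(x)\,dx.$$

**Theorem 1.** *Let $K\ge1$ be an integer with $K+1>d/2s$, and let Assumptions 1–4 hold. Algorithm 1 runs at most $T$ episodes, all with policies in $\Pi_{\exp}$. Uniformly over $A\in\mathcal B_{r_0}$,*
$$\mathbb E_A\,\mathcal R(\hat\theta;A)\le\frac{\Phi_K^\star(A)+o(1)}{T}.$$
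*Moreover, $\Phi_K^\star$ is bounded and continuous on $\mathcal B_{r_0}$.*

**Remark 4.1 (Scope).** The algorithm knows neither $A_\star$ nor its Hölder norm. Unlike the bound of Wagenmaker et al. (2023), Theorem 1 is asymptotic. We do not claim that the lower-order term is polynomial in $d$, or that the optimization steps are computationally efficient.

### 4.2 Lower Bounds on Learning Controllers

The next bound applies to every adaptive learner, including one that is told the center $A_\star$ of the neighborhood.

**Theorem 2.** *Let $K=1$, or let $K$ be an integer with $2\le K<d/2s$, and let Assumptions 1–4 hold. For every $r>0$,*
$$\liminf_{T\to\infty}\ T\cdot\inf_{\text{learners}}\ \sup_{A\in\mathcal B_r}\mathbb E_A\,\mathcal R(\hat\theta;A)\ \ge\ \Phi_K^\star(A_\star).$$

If $d/2s\notin\{2,3,\dots\}$, both theorems apply with $K=\max\{1,\lfloor d/2s\rfloor\}$. Letting $T\to\infty$ and then $r\to0$, the local minimax constant is exactly $\Phi_K^\star(A_\star)$. One algorithm attains it at every $A_\star$ that satisfies the assumptions.

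Ignoring the terms with $k\ge2$ can change the rate as well as the constant.

**Proposition 2.** *Consider the example of Section 1.1, with all policies allowed and $s<d/4$. The objective $\Phi_1$ is minimized only by playing $u=\pm1$ with equal probability, for almost every $z\in\mathcal Z$. For every $r>0$ and all large $T$, any learner that plays only $u=\pm1$ on $\mathcal Z$ has*
$$\sup_{A\in\mathcal B_r}\mathbb E_A\,\mathcal R(\hat\theta;A)\ge c_r\,T^{-8s/(d+4s)}.$$

### 4.3 From Model-Based to Model-Free

Suppose that $\mathcal U$ is finite, $z=x$, and $\phi(x,u)=e_u$ is the indicator vector of $u$. Let $\mu^\pi(z,u)$ be the state-input occupancy density, summed over steps. Define

$$\Psi(z,u;w)=Q_A^{-1/2}\,\nabla_\theta\sum_{h=1}^H\rho_h^\theta(z)\,\pi_h^\theta(u\mid z)\,V_{h+1}^\theta(f_A(z,u)+w)\Big|_{\theta=\theta_A}.$$

Let $\Psi_k$ be the component of Hermite degree $k$ of $\Psi$, as a function of $w$.

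**Corollary 1.** *In this setting, under Assumptions 1–4,*
$$\Phi^\star_K=\inf_\pi\frac12\sum_u\int_{\mathcal Z}\frac{\sum_{k=1}^K\mathbb E_w|\Psi_k|^2}{\mu^\pi(z,u)}\,dz\quad\uparrow\quad\inf_\pi\frac12\sum_u\int_{\mathcal Z}\frac{\operatorname{tr}\operatorname{Cov}_w(\Psi)}{\mu^\pi(z,u)}\,dz\qquad\text{as }K\to\infty.$$

The limit involves the full conditional variance. It has the form of the efficiency bound for unrestricted transition kernels (compare Kallus and Uehara, 2020a), optimized over exploration policies. An $s$-Hölder model thus removes exactly the part of this variance that has Hermite degree above $K$.

## 5 Debiased Models of Nonparametric Systems

### 5.1 Overview of PILOT and DEBIAS

**PILOT.** Fix $\epsilon\in(0,1)$ with $(1-\epsilon)(K+1)>d/2s$. Divide $\mathcal Z$ into cubes of side $b=1/\lceil T^{(1-\epsilon)/d}\rceil$, which we call cells. Run $\pi_0$ for $n_0$ episodes and keep only the first transitions. On each cell, fit a matrix polynomial of degree $\lceil s\rceil-1$ to $A$ by least squares. Call the result $\hat A$.

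The law of $(x_1,u_1)$ is known. We *accept* the covariates if, in every cell, the Gram matrix is at least half its expectation and the number of points is at most twice its expectation. If any call to PILOT rejects, Algorithm 1 returns an arbitrary controller.

Given the covariates, $\hat A=\bar A+\zeta$, where $\bar A$ is deterministic and $\zeta$ is a centered Gaussian field with known covariance. The cells are very small, so the bias $\bar A-A$ is small and the noise $\zeta$ decays only slowly.

**DEBIAS$(\pi)$.** This routine has three steps.

*Step 1: cancel the noise of the pilot.* Run PILOT, simulate an independent copy $\zeta'$ of $\zeta$, and set $\tilde A=\hat A+\mathrm i\zeta'$. An integrable entire function of $\tilde A(z)$ has mean equal to its value at $\bar A(z)$.

*Step 2: estimate the covariance densities.* Along an episode of $\pi$, put

$$\Sigma_{k,h}(z)=\int(\phi_k\phi_k^\top)\big((z,y_h),u\big)\ \pi_h\big(du\mid\text{history before step }h,\ (z,y_h)\big).$$

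This quantity does not depend on $z_h$. Let $\kappa$ be the sinc kernel on $\mathbb R^d$ whose Fourier transform is the indicator of $[-\log T,\log T]^d$. Run $\pi$ for $n_0$ episodes and average $\sum_h\kappa(z-z_h)\Sigma_{k,h}(z)$ over them. Let $\hat\Lambda_k(z)$ be the Frobenius projection of this average onto $\{\Lambda\succeq\eta^2I\}$.

*Step 3: correct the model to order $K$.* Let $\mathrm{He}_k(r)=\mathbb E(r+\mathrm iw)^{\otimes k}$ be the Hermite tensors, where $w\sim\mathcal N(0,\sigma^2I)$. Fix $\theta$, $h$, $x'$ and an integrable function $a$. For complex $M$ and $k\ge0$, define

$$D_k(z,M)=\iint a(x)\,\nabla_m^k\gamma(x'-m)\big|_{m=f_0(x,u)+M\phi(x,u)}\ \phi_k(x,u)^\top\,\pi_h^\theta(du\mid x)\,dy.$$

Then $(aP_h^\theta)(x')=\int_{\mathbb R^d}D_0(z,A(z))\,dz$, and the $D_k$ are the Taylor coefficients of $D_0$ in $M$. To a transition $(x,u,x^+)$ we associate the correction

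$$\mathsf C(\tilde A,\hat\Lambda)=\mathbf 1\{z\in\mathcal Z\}\sum_{k=1}^K\frac1{k!}\Big\langle D_k(z,\tilde A(z))\,\hat\Lambda_k(z)^{-1}\phi_k(x,u),\ \mathrm{He}_k\big(x^+-f_{\tilde A}(x,u)\big)\Big\rangle.$$

Run $\pi$ for $n$ further episodes. Summing over all $nH$ transitions, set

$$(a\tilde P_h^\theta)(x')=\int_{\mathbb R^d}D_0(z,\tilde A(z))\,dz+\frac1n\sum\mathsf C(\tilde A,\hat\Lambda).$$

This defines a linear operator $\tilde P_h^\theta$. We compare it with the noise that the correction would have if the system were known:

$$(aL_h^\theta)(x')=\frac1n\sum\mathsf C(A,\Lambda^{A,\pi}).$$

Write $\bar a(z)=\int|a(z,y)|\,dy$ and $\|a\|^2=\int_{\mathcal Z}\bar a(z)^2dz$.

**Theorem 3.** *In the setting of Theorem 1, let $A\in\mathcal B_{r_0}$, and suppose that $\Lambda_k^{A,\pi}\succeq\eta^2I$ on $\mathcal Z$ for $k\le K$. Condition on accepted pilot covariates. For every fixed $a$ and every multi-index $\alpha$,*
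$$\mathbb E\big|\partial_\theta^\alpha\big(a(\tilde P_h^\theta-P_h^\theta-L_h^\theta)\big)(x')\big|^2\lesssim T^{-1-c}\,\|a\|^2e^{-2|x'|},$$
$$\mathbb E\big|\partial_\theta^\alpha(aL_h^\theta)(x')\big|^2\lesssim T^{-1}\,\|a\|^2e^{-2|x'|}.$$

### 5.2 From Theorem 3 to Theorem 1

The factors in each product in $\tilde{\mathcal J}$ are independent, so terms containing two or more errors are negligible. The cyclic average lets every run contribute to every step. What remains of $\tilde{\mathcal J}-\mathcal J$ is a martingale over nearly all $T$ episodes. Its gradient has second moment about $2\Phi_K/T$ in the metric $Q_A^{-1}$. Appendix B gives the details.

## References

- Bickel, P. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*.
- Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*
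- Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*.
- Hahn, J., Hirano, K. and Karlan, D. (2011). Adaptive experimental design using the propensity score. *J. Bus. Econ. Statist.*
- Hu, H. and Simchi-Levi, D. (2026). Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045.
- Kakade, S., Krishnamurthy, A., Lowrey, K., Ohnishi, M. and Sun, W. (2020). Information theoretic regret bounds for online nonlinear control. *NeurIPS*.
- Kallus, N. and Uehara, M. (2020a). Statistically efficient off-policy policy gradients. *ICML*.
- Kallus, N. and Uehara, M. (2020b). Doubly robust off-policy value and gradient estimation for deterministic policies. *NeurIPS*.
- Lee, B., Ziemann, I., Pappas, G. and Matni, N. (2024). Active learning for control-oriented identification of nonlinear systems. arXiv:2404.09030.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*.
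- Newey, W. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
- Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*
- Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.*
- Sion, M. (1958). On general minimax theorems. *Pacific J. Math.*
- Stefanski, L. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*.
- Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*
- Sukhija, B., Treven, L., Sancaktar, C., Blaes, S., Coros, S. and Krause, A. (2023). Optimistic active exploration of dynamical systems. *NeurIPS*.
- Tu, S. and Recht, B. (2019). The gap between model-based and model-free methods on the linear quadratic regulator. *COLT*.
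- Wagenmaker, A., Shi, G. and Jamieson, K. (2023). Optimal exploration for model-based RL in nonlinear systems. arXiv:2306.09210.
- Wagenmaker, A., Simchowitz, M. and Jamieson, K. (2021). Task-optimal exploration in linear dynamical systems. *ICML*.
- Wang, L., Brown, L., Cai, T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.*

## A Technical Tools

We use three standard Hermite identities. For complex $m$ and symmetric tensors $B,B'$,

$$\mathbb E\,\mathrm{He}_k(m+w)=m^{\otimes k},\tag{A.1}$$

$$\mathbb E\,\langle B,\mathrm{He}_k(w)\rangle\langle B',\mathrm{He}_l(w)\rangle=\mathbf 1\{k=l\}\,k!\,\sigma^{2k}\langle B,B'\rangle,\tag{A.2}$$

$$\frac{\gamma(r-m)}{\gamma(r)}=\sum_{k\ge0}\frac{\langle m^{\otimes k},\mathrm{He}_k(r)\rangle}{k!\,\sigma^{2k}}.\tag{A.3}$$

**Lemma A.1.** *Let $\zeta,\zeta'$ be i.i.d. centered Gaussian matrices, and let $\psi$ be entire. If $\psi(M+\zeta+\mathrm i\zeta')$ is integrable, its mean is $\psi(M)$.*

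*Proof.* The law of $\zeta+\mathrm i\zeta'$ is invariant under multiplication by $e^{\mathrm it}$. Average over $t\in[0,2\pi]$ and apply the mean value property. ∎

**Lemma A.2 (van Trees inequality; Gill and Levit, 1995).** *Let the coordinates of $t\in[-\tau,\tau]^p$ be independent, each with density $\tau^{-1}\cos^2(\pi t_i/2\tau)$. Suppose that the data have a positive likelihood, smooth in $t$, with mean-zero score and Fisher information $I(t)$. For every Lipschitz $\vartheta:[-\tau,\tau]^p\to\mathbb R^p$ and every estimator $\hat\theta$,*
$$\mathbb E|\hat\theta-\vartheta(t)|^2\ge\frac{(\mathbb E\operatorname{div}\vartheta(t))^2}{\mathbb E\operatorname{tr}I(t)+p\pi^2/\tau^2}.$$

**Lemma A.3.** *Let $A,A'$ be as in Proposition 1, let $\eta\in(0,1)$, and let $\pi'=(1-\eta)\pi+\eta\pi_0$. Then $\Lambda_k^{A,\pi'}\succeq c\eta I$ on $\mathcal Z$ for $k\le K$, and*
$$\Phi_K(A',\pi')\le\frac{\Phi_K(A,\pi)}{1-\eta}+C\eta^{-2}\|A'-A\|_\infty.$$
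*Consequently $\Phi^\star_K$ is bounded and uniformly continuous for the sup norm.*

*Proof.* The density of $z_1$ is bounded below on $\mathcal Z$, so Assumption 4 gives $\Lambda_k^{A,\pi_0}\succeq cI$. This proves the first claim and the boundedness of $\Phi_K^\star$. Since $\Lambda_k^{A,\pi'}\succeq(1-\eta)\Lambda_k^{A,\pi}$, we have $\Phi_K(A,\pi')\le\Phi_K(A,\pi)/(1-\eta)$. By Proposition 1(c), replacing $A$ with $A'$ changes $\Phi_K(\cdot,\pi')$ by at most $C\eta^{-2}\|A'-A\|_\infty$. Taking the infimum over $\pi$, and choosing $\eta$ small, gives uniform continuity. ∎

**Lemma A.4.** *Let $A\in\mathcal B_{r_0}$, and put $v=1/(n_0b^d)\lesssim T^{-\epsilon}$. PILOT accepts with probability $1-O(T^{-2})$. Given accepted covariates, the following hold.*

- *The bias satisfies $\|\bar A-A\|_\infty\le Cb^s$.*
- *The field $\zeta$ is independent across cells, and $\mathbb E|\zeta(z)|^2\le Cv$.*
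- *With probability $1-O(T^{-2})$, $\|\hat A-A\|_\infty\le T^{-c}$.*

*Proof.* Rescale each cell to the unit cube. The regressors are then monomials times coordinates of $\phi$, and they are bounded. By Assumption 4, the expected Gram matrix is at least $cn_0b^dI$. The expected number of points is of order $n_0b^d$. Bernstein's inequality for each entry, with a union bound over the $O(T)$ cells, shows that rejection has probability at most $CTe^{-c/v}$.

On a cell, $A$ is a polynomial of the fitted degree plus a remainder of size $O(b^s)$. Least squares reproduces the polynomial. On acceptance, the remainder changes the coefficients by at most $Cv\cdot Cn_0b^d\cdot Cb^s=O(b^s)$.

The first-step noises are independent of all the retained covariates. Hence the coefficient errors are Gaussian, are independent across cells, and have variance $O(v)$. A union bound gives $\|\zeta\|_\infty\le C\sqrt{v\log T}$ with probability $1-O(T^{-2})$. ∎

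## B Proof of Main Result

*Proof of Theorem 1.* The algorithm uses $n_0+H(2n_0+n)\le T$ episodes, and $nH=(1-o(1))T$. The claims about $\Phi^\star_K$ are in Lemma A.3.

**The design.** Costs are bounded, so events of probability $O(T^{-2})$ may be ignored. Condition on the first pilot and on the covariates of the other pilots. By Lemma A.4, we may assume that all covariates are accepted and that $\|A_0-A\|_\infty\le T^{-c}$. The $H$ runs of DEBIAS remain independent. Proposition 1 and Lemma A.3 give

$$|\theta_0-\theta_A|\le CT^{-c}\le r_T,\qquad\Lambda_k:=\Lambda_k^{A,\pi_{\exp}}\succeq\eta^2I,\qquad\Phi_K(A,\pi_{\exp})\le\Phi_K^\star(A)+o(1).\tag{B.1}$$

**Linearizing the estimated cost.** Say that a random function $a$ has *size* $\lambda$ if $\mathbb E|a(x)|^2\le\lambda^2e^{-2|x|}$ for all $x$. Minkowski's inequality then gives $\mathbb E\|a\|^2\le C\lambda^2$. It also shows that the integral of $a$ against a bounded function has $L^2$ norm at most $C\lambda$.

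The function $\rho_1$ has size $C$. Applying $\partial^\alpha_\theta P_h^\theta$ multiplies the size by at most $C$, by (D.1) below. Applying $\partial_\theta^\alpha(\tilde P_h^{\theta,j}-P_h^\theta)$ to a function independent of run $j$ multiplies the size by $\lesssim T^{-1/2}$. This follows by conditioning on the function and using Theorem 3.

Write each factor of $\tilde{\mathcal J}$ as $P+(\tilde P-P)$, expand the products, and differentiate by Leibniz's rule. Within a product, the factors come from different runs. Every term with at least two error factors therefore has second moment $\lesssim T^{-2}$. The terms with no error factor sum to $\mathcal J$.

For each $h$, the index $j+h$ ranges over all runs. The terms with exactly one error factor thus sum to

$$\frac1H\sum_{j=1}^H\sum_{h=1}^H\int\big(\rho_h^\theta(\tilde P_h^{\theta,j}-P_h^\theta)\big)(x')\,V_{h+1}^\theta(x')\,dx'.$$

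By Theorem 3, we may replace $\tilde P-P$ by $L$ here. When $a=\rho_h^\theta$, integrating $D_k(z,A(z))$ against $V^\theta_{h+1}$ and summing over $h$ gives $\Gamma_k^\theta(z)$. Hence

$$\mathbb E\big|\partial^\alpha_\theta(\tilde{\mathcal J}-\mathcal J-N)(\theta)\big|^2\lesssim T^{-1-c},\qquad\mathbb E\big|\partial^\alpha_\theta(\tilde{\mathcal J}-\mathcal J)(\theta)\big|^2\lesssim T^{-1},\tag{B.2}$$

where

$$N(\theta)=\frac1{nH}\sum\mathbf 1\{z\in\mathcal Z\}\sum_{k=1}^K\frac1{k!}\big\langle\Gamma_k^\theta(z)\Lambda_k(z)^{-1}\phi_k(x,u),\ \mathrm{He}_k(w)\big\rangle.$$

The outer sum is over all transitions of the $nH$ episodes collected in Step 3 of the DEBIAS runs. Its terms are martingale differences. By (A.2) and the definition of $\Lambda_k$,

$$\mathbb E\|\nabla N(\theta_A)\|^2_{Q_A^{-1}}=\frac1{nH}\sum_{k=1}^K\frac{\sigma^{2k}}{k!}\int_{\mathcal Z}\operatorname{tr}(\mathcal H_k^A\Lambda_k^{-1})\,dz=\frac{2\Phi_K(A,\pi_{\exp})}{nH},$$

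where $\|v\|_Q^2=v^\top Qv$. Since $\nabla\mathcal J(\theta_A;A)=0$, (B.1) and (B.2) yield

$$\mathbb E\|\nabla\tilde{\mathcal J}(\theta_A)\|^2_{Q_A^{-1}}\le\frac{2\Phi_K^\star(A)+o(1)}T.\tag{B.3}$$

**Bounding the excess cost.** Apply the Sobolev embedding $H^{d_\theta+3}(\Theta)\subset C^2(\Theta)$ to (B.2). This gives $\mathbb E\|\tilde{\mathcal J}-\mathcal J\|_{C^2}^2\lesssim T^{-1}$. The event $\|\tilde{\mathcal J}-\mathcal J\|_{C^2}>\eta$ therefore has probability $\lesssim T^{-1}$. We always have $|\hat\theta-\theta_A|\le2r_T$, so this event contributes $\lesssim r_T^2/T=o(1/T)$ to the expected excess cost.

Off this event, $\nabla^2\tilde{\mathcal J}\succeq(1-o(1))Q_A$ on the convex set searched by the algorithm. That set contains $\theta_A$. First-order optimality of $\hat\theta$ gives

$$(1-o(1))\|\hat\theta-\theta_A\|_{Q_A}^2\le\langle\nabla\tilde{\mathcal J}(\hat\theta)-\nabla\tilde{\mathcal J}(\theta_A),\hat\theta-\theta_A\rangle\le\|\nabla\tilde{\mathcal J}(\theta_A)\|_{Q_A^{-1}}\|\hat\theta-\theta_A\|_{Q_A}.$$

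Finally, $\mathcal R(\hat\theta;A)\le(\frac12+o(1))\|\hat\theta-\theta_A\|_{Q_A}^2$. The theorem follows from (B.3). ∎

## C Analysis of the Debiased Model

*Proof of Theorem 3.* Derivatives in $\theta$ act only on the $D_k$, and the differentiated $D_k$ remain the Taylor coefficients of the differentiated $D_0$. We therefore write $D_k$ for $\partial_\theta^\alpha D_k$, and $\Lambda_k$ for $\Lambda_k^{A,\pi}$.

**Preliminary bounds.** For real $m$ in a bounded set and complex $m'$,
$$|\nabla^j\gamma(x'-m-m')|\le Ce^{-|x'|}e^{C|m'|^2}.$$
By Assumptions 1 and 2, each $D_k(z,\cdot)$ is entire, and for every $j$,

$$|\nabla_M^jD_k(z,M)|\le C\,\bar a(z)\,e^{-|x'|}\,e^{C|M-A(z)|^2}.\tag{C.1}$$

We suppress the factor $e^{-|x'|}$ from now on.

Let $\mathcal E=A-\tilde A$ and $\varrho=b^s+\sqrt v\le T^{-c}$. By Lemma A.4, $\mathcal E(z)$ is Gaussian with mean $O(b^s)$ and variance $O(v)$. For fixed $q$ and $C$, it follows that

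$$\mathbb E\big[|\mathcal E(z)|^q e^{C|\mathcal E(z)|^2}\big]\le C'\varrho^q.\tag{C.2}$$

Let $\bar z_h$ be the conditional mean of $z_h$ given the past, and let $\gamma_d$ be the density of $\mathcal N(0,\sigma^2I_d)$. Given the past and $y_h$, the variable $z_h$ has density $\gamma_d(\cdot-\bar z_h)$. Therefore

$$\Lambda_k(z)=\sum_h\mathbb E\big[\gamma_d(z-\bar z_h)\,\Sigma_{k,h}(z)\big].\tag{C.3}$$

The average in Step 2 has the same mean, with $\kappa*\gamma_d$ in place of $\gamma_d$. Fourier inversion gives $\|\kappa*\gamma_d-\gamma_d\|_\infty\le1/T$, and $\int\kappa^2\lesssim1$. Projection onto a convex set containing $\Lambda_k(z)$ cannot increase the error. Hence, for all $z\in\mathcal Z$,

$$\mathbb E|\hat\Lambda_k(z)-\Lambda_k(z)|^2\lesssim1/T.\tag{C.4}$$

**Decomposition.** Condition on $\tilde A$ and $\hat\Lambda$. The residual of a transition is $x^+-f_{\tilde A}(x,u)=\mathcal E(z)\phi+w$. By (A.1), the conditional mean of $\frac1n\sum\mathsf C(\tilde A,\hat\Lambda)$ is

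$$\int_{\mathcal Z}\sum_{k=1}^K\frac1{k!}\big\langle D_k(z,\tilde A(z))\,\hat\Lambda_k^{-1}\Lambda_k,\ \mathcal E^{\otimes k}\big\rangle\,dz.$$

Thus $a(\tilde P-P-L)=I_1+I_2+I_3$, with the three terms defined as follows. The first is $I_1=\int_{\mathcal Z}R(z,\tilde A(z))\,dz$, where

$$R(z,M)=\sum_{k=0}^K\frac1{k!}\big\langle D_k(z,M),(A(z)-M)^{\otimes k}\big\rangle-D_0(z,A(z)).$$

The second is

$$I_2=\int_{\mathcal Z}\sum_{k=1}^K\frac1{k!}\big\langle D_k(z,\tilde A(z))(\hat\Lambda_k^{-1}\Lambda_k-I),\ \mathcal E^{\otimes k}\big\rangle\,dz.$$

The third, $I_3$, is $\frac1n\sum[\mathsf C(\tilde A,\hat\Lambda)-\mathsf C(A,\Lambda)]$ minus its conditional mean. Here we used that $\mathsf C(A,\Lambda)$ has mean zero.

**The term $I_1$.** Up to sign, $R$ is a Taylor remainder. By (C.1),
$$|R(z,M)|\le C\bar a(z)\,|M-A(z)|^{K+1}e^{C|M-A(z)|^2}.$$
The function $R$ is also entire in $M$. Lemma A.1 gives $\mathbb ER(z,\tilde A(z))=R(z,\bar A(z))$, so $|\mathbb EI_1|\le C\|a\|\,b^{s(K+1)}$.

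The contributions of different cells are independent. Cauchy–Schwarz within each cell, together with (C.2), gives $\operatorname{Var}I_1\le Cb^d\varrho^{2K+2}\|a\|^2$. Therefore

$$\mathbb E|I_1|^2\le C\|a\|^2\big(b^{2s(K+1)}+b^dv^{K+1}\big).$$

The first term in parentheses is at most $T^{-1-c}$, by the choice of $\epsilon$. The second equals $v^K/n_0\lesssim T^{-1-\epsilon}$, because $K\ge1$.

**The term $I_2$.** We have $|\hat\Lambda_k^{-1}\Lambda_k-I|\le\eta^{-2}|\hat\Lambda_k-\Lambda_k|$, and $\hat\Lambda$ is independent of $\tilde A$. By Cauchy–Schwarz, (C.1), (C.2) and (C.4), we obtain $\mathbb E|I_2|^2\lesssim\|a\|^2\varrho^2/T$.

**The term $I_3$.** For a single transition,

$$|\mathsf C(\tilde A,\hat\Lambda)-\mathsf C(A,\Lambda)|\lesssim\mathbf 1\{z\in\mathcal Z\}\,\bar a(z)(1+|w|)^Ke^{C|\mathcal E(z)|^2}\Big(|\mathcal E(z)|+\sum_k|\hat\Lambda_k(z)-\Lambda_k(z)|\Big).$$

The $n$ episodes are i.i.d. and independent of $(\tilde A,\hat\Lambda)$, and each $z_h$ has bounded density. Hence $\mathbb E|I_3|^2\lesssim\|a\|^2(\varrho^2+1/T)/n$.

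Adding the three bounds proves the first claim. For the second, $aL$ is an average of $n$ independent centered episode sums, each with second moment $\lesssim\|a\|^2$. ∎

## D Smoothness of the Control Problem

*Proof of Proposition 1.* Take $A,A'$ within sup distance 1 of $A_\star$, and use primes for quantities on $A'$. The means $f_A(x,u)$ lie in a fixed ball. Assumptions 1 and 2 give, for each $\alpha$,

$$|\partial_\theta^\alpha P_h^\theta(x,x')|\le Ce^{-|x'|},\qquad|\partial_\theta^\alpha(P_h'^\theta-P_h^\theta)(x,x')|\le C|A'(z)-A(z)|\,e^{-|x'|}.\tag{D.1}$$

Also, $|\nabla^k_m\gamma(x-m)|\le Ce^{-|x|}$ for bounded $m$.

Each of $\rho_h$, $\nabla^kg_h(m)$ and $\mathcal J$ is a finite sum of terms of the same form. A function bounded by $Ce^{-|x|}$ is multiplied by a product of kernels and, in the last two cases, integrated against a bounded cost. Thus $|\rho_h(x)|\le Ce^{-|x|}$ and $|\nabla^kg_h|+|\mathcal J|\le C$. Replacing one kernel at a time in these products gives

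$$|\rho'_h(x)-\rho_h(x)|\le C\varepsilon e^{-|x|},\qquad|\nabla^k(g'_h-g_h)|\le C\varepsilon,\qquad|\mathcal J'-\mathcal J|\le C\varepsilon.\tag{D.2}$$

The bounds on $g$ hold for bounded arguments. All these bounds also hold after any fixed number of $\theta$-derivatives.

By Assumption 3 and compactness, $\mathcal J(\cdot\,;A_\star)$ is strongly convex on a small interior ball around $\theta_\star$. Outside that ball it exceeds its minimum by a positive constant. By (D.2), both properties persist when $r_0$ is small. This proves (a).

Strong convexity gives $|\theta_{A'}-\theta_A|\le C|\nabla\mathcal J'(\theta_A)|\le C\varepsilon$. Consequently,

$$0=\nabla\mathcal J'(\theta_{A'})=\nabla(\mathcal J'-\mathcal J)(\theta_A)+Q_A(\theta_{A'}-\theta_A)+O(\varepsilon^2).$$

Telescoping over the steps gives the exact identity

$$\mathcal J'-\mathcal J=\sum_h\iint\rho_h^\theta(x)\big[g_h'^\theta(f_{A'}(x,u))-g_h'^\theta(f_A(x,u))\big]\,\pi_h^\theta(du\mid x)\,dx.$$

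By (D.2), replacing $g'$ with $g$ changes the bracket, and its derivatives in $\theta$ and $u$, by at most $C\varepsilon|A'(z)-A(z)|$. The right side therefore changes by $O(\varepsilon^2)$ in $C^1(\Theta)$. After this replacement it equals $\int[F_A^\theta(z,A'(z))-F_A^\theta(z,A(z))]\,dz$. This proves (b).

The claims in (c) about $F$, $Q$, $\Gamma$ and $\mathcal H$ follow from these bounds and the definitions. For $\Lambda$, use the identity (C.3), which holds for any policy. Its integrand is bounded and Lipschitz in $A$. Under any policy, the trajectory laws on $A$ and $A'$ differ by at most $C\|A'-A\|_\infty$ in total variation. ∎

*Proof of Corollary 1.* The tensors $e_u^{\otimes k}$ form an orthonormal basis of $\mathcal S_k$. In this basis, $\Lambda_k=\operatorname{diag}(\mu^\pi(z,u))$ for every $k$.

By (A.2) and (A.3), the degree-$k$ component of a bounded function $\psi(w)$ has second moment $\frac{\sigma^{2k}}{k!}|\nabla^k_m\mathbb E\psi(m+w)|^2$, evaluated at $m=0$. Applying this to the coordinates of $\Psi$ gives the formula for $\Phi^\star_K$.

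Call the claimed limit $\Phi^\star_\infty$. Parseval's identity gives $\Phi_K^\star\le\Phi_\infty^\star$. Mixing with $\pi_0$ gives

$$\Phi_\infty^\star\le\frac{\Phi_K^\star}{1-\eta}+\frac C\eta\sum_u\int_{\mathcal Z}\sum_{k>K}\mathbb E_w|\Psi_k|^2\,dz.$$

Since $\Psi$ is bounded, the last integral tends to zero as $K\to\infty$. Now let $\eta\to0$. ∎

## E Lower Bounds on Learning in Nonparametric Systems

After a linear change of the parameter $\theta$, we may assume that $Q_{A_\star}=I$. Put $G_{k,i}=\partial_{\theta_i}\Gamma_k^\theta$, evaluated at $(\theta_\star,A_\star)$.

### E.1 The Dual Design Problem

For a family $Z=(Z_{k,i})_{k\le K,\,i\le d_\theta}$ of smooth maps $Z_{k,i}:\mathcal Z\to\mathcal W_k$, define

$$\mathsf L(Z)=\sum_{k,i}\frac1{k!}\int_{\mathcal Z}\langle G_{k,i},Z_{k,i}\rangle\,dz,\qquad\mathsf I(Z,\Lambda)=\sum_{k,i}\frac1{k!\,\sigma^{2k}}\int_{\mathcal Z}\operatorname{tr}(Z_{k,i}\Lambda_kZ_{k,i}^\top)\,dz.$$

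Let $\mathsf I^\star(Z)=\sup_{\pi\in\Pi_{\exp}}\mathsf I(Z,\Lambda^{A_\star,\pi})$. By Assumption 4, this is positive when $Z\ne0$.

**Lemma E.1.** $\ 2\Phi_K^\star(A_\star)\le\sup_{Z\ne0}\mathsf L(Z)^2/\mathsf I^\star(Z)$.

*Proof.* Fix $\eta\in(0,1)$. Let $\Omega$ be the $L^2(\mathcal Z)$ closure of the set of covariance densities of the policies $(1-\eta)\pi+\eta\pi_0$. It is convex, closed and bounded, and hence weakly compact. Its elements satisfy $c\eta I\preceq\Lambda_k\preceq CI$. Thus $\Phi_K$, viewed as a function of $\Lambda$, is $L^2$-continuous on $\Omega$ and is at least $\Phi_K^\star$ there.

For $\Lambda\in\Omega$, completing the square gives $\sup_Z\{2\mathsf L(Z)-\mathsf I(Z,\Lambda)\}=2\Phi_K(\Lambda)$. Indeed, the maximizer $Z_{k,i}=\sigma^{2k}G_{k,i}\Lambda_k^{-1}$ can be approximated in $L^2$ by smooth maps.

The expression $2\mathsf L-\mathsf I$ is concave and continuous in $Z$, and affine and weakly continuous in $\Lambda$. Since $\Omega$ is compact, the minimax theorem (Sion, 1958) gives

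$$2\Phi_K^\star\le\sup_Z\min_{\Lambda\in\Omega}\{2\mathsf L(Z)-\mathsf I(Z,\Lambda)\}\le\sup_Z\{2\mathsf L(Z)-(1-\eta)\mathsf I^\star(Z)\}\le\sup_{Z\ne0}\frac{\mathsf L(Z)^2}{(1-\eta)\mathsf I^\star(Z)}.$$

Let $\eta\to0$. ∎

### E.2 Proof of Theorem 2

Fix $Z\ne0$, and let $\tau=\log T/\sqrt T$.

**Lemma E.2.** *For each $t\in[-\tau,\tau]^{d_\theta}$ there is a law for a random system $A$ with the following properties, uniformly in $t$ and in the learner.*

1. *$\|A-A_\star\|_{C^s}=o(1)$ surely.*
2. *The function $\vartheta(t)=\mathbb E_t\theta_A$ is Lipschitz, $\operatorname{div}\vartheta(t)=-\mathsf L(Z)+o(1)$, and $\mathbb E_t|\theta_A-\vartheta(t)|^2=o(1/T)$.*
3. *The learner's data satisfy the conditions of Lemma A.2, and $\operatorname{tr}I(t)\le T(\mathsf I^\star(Z)+o(1))$.*

We first deduce the theorem. Fix $\varepsilon>0$. By Proposition 1(a) and Assumption 3, there is a ball $\Theta'$ around $\theta_\star$ with two properties for all $A$ close enough to $A_\star$. On $\Theta'$ we have $\mathcal R(\theta;A)\ge\frac{1-\varepsilon}2|\theta-\theta_A|^2$. Off $\Theta'$, the excess cost is bounded below by a positive constant.

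Let $\hat\theta'=\hat\theta$ if $\hat\theta\in\Theta'$, and let $\hat\theta'=\theta_\star$ otherwise. Since $\theta_A\to\theta_\star$, in both cases

$$\mathcal R(\hat\theta;A)\ge\tfrac{1-\varepsilon}2|\hat\theta'-\theta_A|^2.$$

Draw $t$ as in Lemma A.2, and then draw $A$. Since $\tau^{-2}=o(T)$, we obtain

$$T\,\mathbb E|\hat\theta'-\vartheta(t)|^2\ge\mathsf L(Z)^2/\mathsf I^\star(Z)-o(1).$$

By property 2 and the triangle inequality in $L^2$, the same bound holds with $\theta_A$ in place of $\vartheta(t)$. By property 1, $A\in\mathcal B_r$ for large $T$. Take the supremum over $Z$, apply Lemma E.1, and let $\varepsilon\to0$. ∎

### E.3 Proof of Lemma E.2

We use one bound in both cases below. Suppose that property 1 holds, and condition on $A$ and on the earlier episodes. By Proposition 1(c), the next episode satisfies

$$\mathbb E\sum_h\mathbf 1\{z_h\in\mathcal Z\}\sum_{k,i}\frac{|Z_{k,i}(z_h)\phi_k(x_h,u_h)|^2}{k!\,\sigma^{2k}}\le\mathsf I^\star(Z)+o(1).\tag{E.1}$$

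**The case $K=1$.** Take $A=A_\star+\sum_it_iZ_{1,i}$. Property 1 is immediate, and property 2 follows from Proposition 1(b) and (c). The score for $t_i$ is the martingale $\sigma^{-2}\sum\langle Z_{1,i}(z)\phi,w\rangle$, summed over transitions from $\mathcal Z$. Property 3 follows from (E.1).

**Construction for $2\le K<d/2s$.** Choose $\epsilon,\beta>0$ with $(1+\epsilon)s/d<\beta<1/(2K)$. Put

$$b=1/\lceil T^{(1+\epsilon)/d}\rceil,\qquad\delta=T^{-\beta}.$$

Divide $\mathcal Z$ into cells of side $b$, with centers $z_j$. There are now many more cells than transitions. Let $\chi_j$ be a smooth $[0,1]$-valued function supported inside cell $j$. We take it equal to 1 outside a boundary layer of width $b/\log T$, with $l$th derivatives of size $O((\log T/b)^l)$.

Let $q$ be the uniform law on $[-1,1]^{d_x\times d_\phi}$. We claim that there are polynomials $S_{ij}$ such that

$$\int S_{ij}\,dq=0,\qquad\int(\delta\xi)^{\otimes k}S_{ij}(\xi)\,dq(\xi)\Big|_{\mathcal S_k}=Z_{k,i}(z_j)\quad(1\le k\le K),\qquad\|S_{ij}\|_\infty\le C\delta^{-K},$$

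and such that these moments are $O(1)$ even before restriction to $\mathcal S_k$.

To see this, note that the powers $\Delta^{\otimes k}$ of rank-one matrices already span $\mathcal W_k$ after restriction. We can therefore lift $Z_{k,i}(z_j)$, by a fixed linear map, to a bounded element of $\operatorname{span}\{\Delta^{\otimes k}\}$. The monomials of degree at most $K$ are linearly independent in $L^2(q)$. Hence any list of their integrals against $S$ is realized by a polynomial $S$ that depends linearly on the list. Our list has entries of size $O(\delta^{-K})$, which proves the claim.

Let $\psi$ be a smooth function of a matrix, with Taylor polynomial $\psi_{\le K}$ at zero. Let $\|\psi\|$ be its $C^{K+1}$ norm on $[-\delta,\delta]^{d_x\times d_\phi}$. The properties of $S_{ij}$ give

$$\Big|\int(\psi-\psi_{\le K})(\delta\xi)\,S_{ij}\,dq\Big|\le C\delta\|\psi\|,\qquad\Big|\int\psi(\delta\xi)\,S_{ij}\,dq\Big|\le C\|\psi\|.\tag{E.2}$$

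Write $S_j=(S_{ij})_i$. Given $t$, draw independent matrices $\xi_j$ with density $1+t\cdot S_j$ with respect to $q$. This density lies in $[\frac12,2]$, because $\tau\delta^{-K}\to0$. Set

$$A=A_\star+\delta\sum_j\chi_j\,\xi_j.$$

The supports are disjoint, so $\|A-A_\star\|_{C^s}\le C\delta(\log T/b)^s\to0$. This is property 1.

**Property 2.** Let $A^{-j}$ be $A$ with $\xi_j$ set to zero. Then $\|A-A^{-j}\|_{L^1}\le Cb^d$, so changing $\xi_j$ moves $\theta_A$ by at most $Cb^d$. The Efron–Stein inequality gives

$$\mathbb E_t|\theta_A-\vartheta(t)|^2\le Cb^{-d}b^{2d}=o(1/T).$$

The function $\vartheta$ is a polynomial in $t$. Differentiating the product density, and using $\int S_{ij}\,dq=0$, gives

$$\partial_{t_i}\vartheta_i(t)=\sum_j\mathbb E_t\int[\theta_A-\theta_{A^{-j}}]_i\;S_{ij}(\xi_j)\,dq(\xi_j),$$

where $\mathbb E_t$ averages over the other cells.

Apply Proposition 1(b) at $A^{-j}$. Its error terms contribute $O(b^{-d}\cdot b^{2d}\delta^{-K})=o(1)$ in total. On cell $j$ we have $A^{-j}=A_\star$. For $z$ in that cell, apply (E.2) to

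$$\psi(\Delta)=\Big[Q_{A^{-j}}^{-1}\nabla_\theta F^\theta_{A^{-j}}\big(z,A_\star(z)+\chi_j(z)\Delta\big)\Big]_i\quad\text{at }\theta=\theta_{A^{-j}}.$$

By Proposition 1(c), we have $\|\psi\|\le C$, and the $k$th Taylor term of $\psi$ is $\frac{\chi_j(z)^k}{k!}\langle G_{k,i}(z)+O(\delta),\Delta^{\otimes k}\rangle$. Therefore

$$\operatorname{div}\vartheta(t)=-\sum_{i,j,k}\frac1{k!}\int\chi_j(z)^k\langle G_{k,i}(z),Z_{k,i}(z_j)\rangle\,dz+o(1)=-\mathsf L(Z)+o(1).$$

The last step uses that $G$ is bounded, that $Z$ is smooth, and that the boundary layers have total volume $o(1)$.

**Property 3: splitting the score by cells.** For a transition $(x,u,x^+)$, put $r=x^+-f_{A_\star}(x,u)=w+O(\delta)$. Call the transition a *visit* to cell $j$ if $z$ lies in that cell. Define

$$\ell_j(\Delta)=\prod_{\text{visits to }j}\frac{\gamma\big(r-\chi_j(z)\Delta\phi(x,u)\big)}{\gamma(r)}.$$

The learner's decision rules cancel from likelihood ratios. Relative to the system $A_\star$, the likelihood of the data given $t$ is thus

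$$\prod_j\int\ell_j(\delta\xi)(1+t\cdot S_j)\,dq.$$

It is positive and polynomial in $t$. The score is $\sum_jU_j$, where

$$U_j=\frac{\int\ell_j(\delta\xi)\,S_j\,dq}{\int\ell_j(\delta\xi)(1+t\cdot S_j)\,dq}=\mathbb E_t\Big[\frac{S_j(\xi_j)}{1+t\cdot S_j(\xi_j)}\ \Big|\ \text{data}\Big].$$

The same formula at intermediate times defines a bounded martingale. It starts at zero and moves only at visits to cell $j$. The martingales of different cells never move at the same time, so they are orthogonal. Hence

$$\operatorname{tr}I(t)=\sum_j\mathbb E_t|U_j|^2.$$

Let $Y_j=\sum_{\text{visits to }j}(1+|w|)$. The function $\log\ell_j$ is quadratic in $\Delta$. On $[-\delta,\delta]^{d_x\times d_\phi}$ it is bounded by $C\delta Y_j$, and its derivatives are bounded by $CY_j$. By (E.2),

$$|U_j|\le C(1+Y_j)^{K+1}e^{C\delta Y_j}\le Ce^{Y_j}.\tag{E.3}$$

Unvisited cells have $U_j=0$.

**Cells visited at least twice.** Fix a cell and a set of $l$ transition indices. We claim that

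$$\mathbb E\prod_{\text{these transitions}}e^{2(1+|w|)}\,\mathbf 1\{\text{the transition visits the cell}\}\le(Cb^d)^l.$$

Condition on $A$, and integrate out the Gaussian variables in reverse order of time. Each visit indicator confines $d$ coordinates of the preceding noise, or of the initial state, to a cube of volume $b^d$. This costs a factor $Cb^d$, whether or not that noise also carries a weight $e^{2(1+|w|)}$. A weight with no indicator costs a factor $C$. This proves the claim for every adaptive learner.

Summing over the possible sets of visits, and using (E.3), we obtain

$$\sum_j\mathbb E_t\big[|U_j|^2;\ \text{at least two visits}\big]\le Cb^{-d}\sum_{l\ge2}\frac{(CTHb^d)^l}{l!}\le CT^2b^d=o(T).$$

**Cells visited once.** The Taylor coefficients of $\ell_j$ are now given by (A.3). The denominator of $U_j$ lies between $e^{-C\delta Y_j}$ and $e^{C\delta Y_j}$. Using (E.2), $r=w+O(\delta)$ and $Z(z_j)=Z(z)+O(b)$, we find

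$$[U_j]_i=\sum_{k=1}^K\frac{\chi_j(z)^k}{k!\,\sigma^{2k}}\big\langle Z_{k,i}(z)\phi_k(x,u),\mathrm{He}_k(w)\big\rangle+O\big((\delta+b)e^{|w|}\big).$$

Bound the sum of squares over these cells by the corresponding sum over all transitions from $\mathcal Z$. Apply (A.2), the bound $\chi_j\le1$, and (E.1). The total is at most $T(\mathsf I^\star(Z)+o(1))$. This proves property 3. ∎

### E.4 The Motivating Example

*Proof of (1.2) and Proposition 2.* Here $Q_{A_\star}=1$. The function $g(m)=e^{-1/2}(\cos m_1+\sin m_1)$ depends only on $m_1$, and $|g^{(k)}(0)|^2=1/e$ for every $k$. If the input at $z$ has law $\nu_z$, then

$$\mathcal H_k(z)=\frac{\gamma(z)^2}{e}\,\phi_k'(\tfrac12)\phi_k'(\tfrac12)^\top,\qquad\Lambda_k(z)=\gamma(z)\int\phi_k\phi_k^\top\,d\nu_z.$$

The linear functionals of $\phi_k(u)$ are exactly the polynomials of degree at most $k$. Hence $\operatorname{tr}(\mathcal H_k\Lambda_k^{-1})=\gamma(z)\,\omega_k(\nu_z)/e$. This gives (1.2). It also gives the description of the minimizers of $\Phi_1$, since $\omega_1(\nu)=1/\operatorname{Var}_\nu(u)$.

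For the lower bound, take cells of side $b=1/\lceil T^{2/(d+4s)}\rceil$, and let the $\chi_j$ be rescaled copies of one fixed $[0,1]$-valued bump. Let $\delta=c_0b^s$, and let the $\xi_j$ be independent uniform signs. Put $\psi=\delta\sum_j\xi_j\chi_j$. We compare the two priors

$$(a_0,a_1)=(\psi e_1,0)\qquad\text{and}\qquad(a_0,a_1)=(0,\psi e_1).$$

Both are supported in $\mathcal B_r$ when $c_0$ is small. Since $s<d/4$, we have $Tb^d\le1$.

**The priors are hard to distinguish.** Suppose that $z$ lies in cell $j$ and that $u=\pm1$. Put $m=\delta\chi_j(z)$. Under either prior, the conditional law of $[x_2]_1$ given the earlier data and $(z,u)$ has the form

$$\tfrac{1+\mu}2\,\mathcal N(m,1)+\tfrac{1-\mu}2\,\mathcal N(-m,1).$$

Here $\mu$ is, up to sign, the posterior mean of $\xi_j$. This mean is the hyperbolic tangent of a weighted sum of the earlier observations in the cell. Thus $|\mu|\le\delta Y$, where $Y$ is the sum of the absolute values of those observations. The pairs $(x_1,w)$ are i.i.d. across episodes, so $\mathbb EY^2\le CTb^d$.

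For a standard normal variable $W$, the $\chi^2$-divergence between the laws with parameters $\mu$ and $\mu'$ is at most

$$(\mu-\mu')^2\,\mathbb E\big[\sinh^2(mW)\,e^{|mW|}\big]\le C\delta^2(\mu-\mu')^2.$$

By the chain rule, the Kullback–Leibler divergence between the two laws of the data is at most $CT^2b^d\delta^4\le Cc_0^4$. For small $c_0$, their total variation distance is at most $1/2$.

**The priors have different optimal controllers.** Under both priors, $\partial_\theta^2\mathcal J\in[\frac12,2]$. Under the first, $\theta_A=\frac12$. Under the second,

$$\partial_\theta\mathcal J(\tfrac12;A)=\int\gamma\,\psi\,g'(\psi/2)\,dz=g'(0)\int\gamma\psi\,dz+\frac{g''(0)}2\int\gamma\psi^2\,dz+O(\delta^3).$$

The first term has mean zero and standard deviation $O(\delta b^{d/2})=o(\delta^2)$. The second has magnitude at least $c\delta^2$. Hence $|\theta_A-\frac12|\ge c\delta^2$ with probability tending to one.

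Under one of the two priors, every estimator therefore misses $\theta_A$ by at least $c\delta^2/2$ with probability at least $1/5$. Its expected excess cost is then at least $c\delta^4\ge c_rT^{-8s/(d+4s)}$. ∎
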